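# On the polynomial convergence of HMC with Wilson fermions

Claude

*Autonomous unpublished manuscript*

We study pseudofermion HMC for two-flavour SU(3) lattice QCD with Wilson fermions on a fixed finite lattice, for any leapfrog step size and any fixed number of steps. We show that for all but finitely many hopping parameters $\kappa>1/8$ it does not converge geometrically: from almost every starting configuration the convergence is no faster than a power of the number of trajectories. For the same $\kappa$, if the trajectories have a single step or capped momenta, the chiral condensate has finite variance but infinite integrated autocorrelation time. Nevertheless, for every $\kappa>0$ the chain converges from every configuration without a zero mode, and it does so at a summable polynomial rate from any distribution of bounded density relative to the target. In equilibrium it obeys the central limit theorem for every observable whose *quenched* variance is finite. An extra step with a regulated force restores geometric convergence.

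## 1. Introduction

The error bars of a lattice computation rest on two properties of its Markov chain: the chain must converge, and its averages must obey a central limit theorem. For Hybrid Monte Carlo (HMC) [1] both are usually deduced from geometric convergence. Kennedy and Yu [2] established this on compact Riemannian manifolds, for trajectories that have a single leapfrog step with positive probability, and remarked that their argument extends to pseudofermions. Related results are in [3–6]. All of them need an action without singularities.

The pseudofermion action is singular wherever the Dirac operator has a zero mode. The Wilson operator is protected from zero modes for $\kappa<1/8$, but light quarks are simulated at $\kappa>1/8$. The resulting instabilities have been studied numerically and heuristically [7–9], and so have the barriers formed by zeros of a determinant [10]. We know of no earlier theorem on the convergence of HMC in this regime.

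Our main result, Theorem 5.1, concerns two flavours of Wilson fermions with a polynomial SU(3) gauge action. For every step size and every number of leapfrog steps HMC converges, and the central limit theorem holds for observables of finite quenched variance. However, for all but finitely many $\kappa>1/8$ the convergence is only polynomial, so the remark in [2] does not extend to this case. For these $\kappa$, and for single-step or capped trajectories, the mean square error of the chiral condensate after $n$ trajectories is not $O(1/n)$.

Near a zero mode the first half step gives the momentum a very large kick. On $\mathbb R^d$ a large kick can send the trajectory to infinity, which is how geometric convergence fails for light tails [5]. On a compact group the trajectory instead winds repeatedly across the singular set, where a later kick might cancel the first. Our main task is to show that this is unlikely.

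Our constants depend on the lattice, so the results do not conflict with the practical stability seen in large volumes [8]. We do not determine the exact power for Wilson fermions.

Section 2 gives two conditions that bound the convergence from above and from below, and sections 3 and 4 verify them for HMC. In section 5 we construct the required zero modes of the Wilson operator. In section 6 we restore geometric convergence.

## 2. Two conditions for polynomial convergence

Let $G$ be a compact connected group of unitary matrices, with Lie algebra $\mathfrak g$ and a bi-invariant Riemannian distance $d$. We write $dq$ for its Haar probability measure and $|A|$ for the measure of a set. A *polynomial* on $G$ is one in the real and imaginary parts of the matrix entries.

Let the gauge action $V\ge0$ and the Dirac operator $D:G\to\mathbb C^{N\times N}$ be polynomial, and put
$$\delta\equiv\det D,\qquad \Delta\equiv|\delta|^2,\qquad Z\equiv\{\delta=0\}.$$
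We assume $\delta\not\equiv0$, so that $|Z|=0$. Define probability measures $\mu_k(dq)\propto|\delta|^ke^{-V}dq$. The target is the two-flavour theory $\bar\mu\equiv\mu_2$, and $\mu_0$ is the quenched theory. Since $\delta$ is analytic there is a $\lambda>0$ with
$$\big|\{|\delta|\le t\}\big|\le Ct^\lambda\qquad(t>0).\tag{1}$$
Throughout, $c$ and $C$ are positive constants whose values may change from line to line.

Let $\mathcal P$ be a Markov kernel on $G\setminus Z$ that is reversible with respect to $\bar\mu$. Inner products and norms of functions refer to $L^2(\bar\mu)$, and norms of measures to total variation. We write $\hat f_n$ for the average of a real observable $f$ over $n$ steps of the stationary chain.

The methods of this section are standard. The upper bound uses a weak Poincaré inequality [11], and the lower bounds use holding times [11–13].

**Theorem 2.1.** Suppose that $\mathcal P$ satisfies the following condition.

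**WDC:** *Weighted Doeblin Condition.* There are a finite Borel partition $\{U_i\}$ of $G\setminus Z$ and sets $E_i$ with $|E_i|\ge\frac34$ such that
$$\mathcal P(q,A)\ge c\,\Delta(q)\,|A\cap E_i|\qquad(q\in U_i).\tag{2}$$

Then:

(a) Every initial distribution $\rho\le M\bar\mu$ satisfies $\|\rho\mathcal P^n-\bar\mu\|\le CMn^{-1-\lambda/2}$. For every absolutely continuous $\rho$ we have $\rho\mathcal P^n\to\bar\mu$.

(b) If $f\in L^2(\mu_0)$ then $\sqrt n\,(\hat f_n-\bar\mu(f))$ converges in law to a centred Gaussian of variance $\lim n\operatorname{Var}\hat f_n\le C\operatorname{Var}_{\mu_0}f$.

*Proof.* Any two of the $E_i$ overlap in measure at least $\frac12$. Hence for $q\in U_i$, $\tilde q\in U_j$ and any functions $f,g$,
$$\big(f(q)-f(\tilde q)\big)^2\le4\int_{E_i}\big(f(q)-g(q')\big)^2dq'+4\int_{E_j}\big(f(\tilde q)-g(q')\big)^2dq'.$$
Integrating $q$ and $\tilde q$ against $\mu_4\propto\Delta\bar\mu$ and using (2) gives
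$$\operatorname{Var}_{\mu_4}f\le C\iint\bar\mu(dq)\,\mathcal P(q,dq')\,\big(f(q)-g(q')\big)^2.\tag{3}$$
The integral equals $2\langle f,(1-\mathcal P)f\rangle$ for $g=f$, and $\|f\|^2-\|\mathcal Pf\|^2$ for $g=\mathcal Pf$.

(a) Let $|f|\le1$, $\bar\mu(f)=0$ and $b=1+\lambda/2$. By (1), $\bar\mu(\Delta\le1/r)\le Cr^{-b}$. Splitting the integral at $\Delta=1/r$ and using (3), we find for every $r>0$
$$\|f\|^2\le\|f-\mu_4(f)\|^2\le Cr\big(\|f\|^2-\|\mathcal Pf\|^2\big)+Cr^{-b}.$$
Apply this to $\mathcal P^nf$, with $x_n=\|\mathcal P^nf\|^2$ and $Cr^{-b}=x_n/2$. It gives $x_{n+1}\le x_n-cx_n^{1+1/b}$, so $x_n\le Cn^{-b}$. By reversibility
$$\rho\mathcal P^n(A)-\bar\mu(A)=\Big\langle\mathcal P^{\lfloor n/2\rfloor}\Big(\frac{d\rho}{d\bar\mu}-1\Big),\ \mathcal P^{\lceil n/2\rceil}\big(1_A-\bar\mu(A)\big)\Big\rangle,$$
and the Cauchy–Schwarz inequality gives the rate. The last assertion follows by truncating $d\rho/d\bar\mu$.

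(b) Put $f_0=f-\bar\mu(f)$. Since $\bar\mu\le C\mu_0$ we have $\mu_0(f_0^2)\le C\operatorname{Var}_{\mu_0}f$. The density of $\bar\mu$ is proportional to the geometric mean of those of $\mu_0$ and $\mu_4$, so for every $g\in L^2(\bar\mu)$
$$\langle f_0,g\rangle^2=\langle f_0,g-\mu_4(g)\rangle^2\le C\mu_0(f_0^2)\operatorname{Var}_{\mu_4}g\le C\operatorname{Var}_{\mu_0}f\,\langle g,(1-\mathcal P)g\rangle.$$
The Kipnis–Varadhan theorem [14] states that for a stationary, reversible and ergodic chain, a bound $\langle f_0,g\rangle^2\le B\langle g,(1-\mathcal P)g\rangle$ for all $g$ implies the central limit theorem, with variance $\lim n\operatorname{Var}\hat f_n\le2B$. The chain is ergodic by (a). □

**Theorem 2.2.** Suppose that $\delta$ is real and that $\mathcal P$ satisfies the following condition.

**SZC:** *Sticky Zero Condition.* There are a point $q_*\in Z$ with $\nabla\delta(q_*)\ne0$, a neighbourhood $U$ of $q_*$ and an exponent $\gamma>0$ such that
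$$1-\mathcal P(q,\{q\})\le C|\delta(q)|^\gamma\qquad(q\in U\setminus Z).\tag{4}$$

Then:

(a) If $\rho\le M\bar\mu$ vanishes near $q_*$, then $\|\rho\mathcal P^n-\bar\mu\|\ge c_\rho n^{-3/\gamma}$ for large $n$. For almost every $q$ and every $b>3/\gamma$,
$$\sup_n\,n^b\,\|\mathcal P^n(q,\cdot)-\bar\mu\|=\infty.$$

(b) For every $f\in L^2(\bar\mu)$,
$$n\operatorname{Var}\hat f_n\ge c\int_U\frac{(f-\bar\mu(f))^2}{|\delta|^\gamma+1/n}\,d\bar\mu-\operatorname{Var}_{\bar\mu}f.$$

*Proof.* (a) Shrink $U$ so that $\rho(U)=0$ and $\delta$ is one of a system of coordinates on $U$. The set $A=U\cap\{|\delta|<t\}$ then has $\bar\mu(A)\ge ct^3$ for small $t$. In equilibrium the probability of entering $A$ in one step equals that of leaving it, which is at most $Ct^\gamma\bar\mu(A)$. Thus $\rho\mathcal P^n(A)\le CMnt^\gamma\bar\mu(A)$, and the choice $CMnt^\gamma=\frac12$ proves the first claim.

If the supremum were finite on a set of positive measure, it would be bounded on such a set $A'$ at positive distance from $q_*$. Then $\rho=\bar\mu(\cdot\,|A')$ would contradict the first claim.

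(b) Put $f_0=f-\bar\mu(f)$ and $v_n(x)=\frac1n\sum_{i,j=1}^nx^{|i-j|}$, so that $n\operatorname{Var}\hat f_n=\langle f_0,v_n(\mathcal P)f_0\rangle$. We have $v_n\ge0$ on $[-1,0]$, while on $[0,1]$
$$v_n(x)\ge\sum_{0\le k\le n/2}x^k\ge\tfrac12\,(1-x+1/n)^{-1}.$$
Therefore $v_n(\mathcal P)\ge\frac12(1-\mathcal P+1/n)^{-1}-\frac12$. By reversibility, $1-\mathcal P$ is bounded as a quadratic form by multiplication by $2(1-\mathcal P(q,\{q\}))$. Inversion reverses the order of positive operators, so (4) gives the result. □

## 3. The Weighted Doeblin Condition (WDC) for HMC

### HMC with pseudofermions

Define gradients by $\langle\nabla F(q),X\rangle=\partial_XF(q)=\frac d{dt}F(e^{tX}q)|_{t=0}$ for $X\in\mathfrak g$. The action and the Hamiltonian are
$$S_\phi(q)\equiv V(q)+|D(q)^{-1}\phi|^2,\qquad H\equiv S_\phi(q)+\tfrac12|p|^2.$$
Fix a step size $h>0$ and a number of steps $L\ge1$. From $q_0=q\notin Z$ we draw a standard Gaussian $p\in\mathfrak g$ and an independent $\eta\in\mathbb C^N$ with density $\propto e^{-|\eta|^2}$, and set $\phi=D(q)\eta$. The leapfrog trajectory is
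$$P_1=p-\tfrac h2\nabla S_\phi(q_0),\qquad q_j=e^{hP_j}q_{j-1},\qquad P_{j+1}=P_j-h\nabla S_\phi(q_j).\tag{5}$$
It ends at $q_L$ with momentum $p'=P_L-\frac h2\nabla S_\phi(q_L)$ and energy $H'$. We accept $q_L$ with probability $\min(1,e^{H-H'})$, and reject if some $q_j$ lies in $Z$. This defines a $\bar\mu$-reversible kernel $\mathcal P$ [1]. Let $a(q)$ be its acceptance probability.

We also consider *capped* HMC, which rejects in addition whenever $\max_{j\le L}|P_j|>\Lambda$, for a fixed $\Lambda>\operatorname{diam}(G)/h$. This rule is invariant under time reversal, so reversibility is preserved. Ordinary HMC is the case $\Lambda=\infty$. Our statements cover both cases unless we say otherwise.

We write $\eta=\sqrt s\,\omega$, where $\omega$ is uniform on the unit sphere and $s$ is an independent variable with density $\propto s^{N-1}e^{-s}$. The initial force is
$$\partial_XS_\phi(q)=\partial_XV(q)-2\operatorname{Re}\big(\eta^\dagger D(q)^{-1}\partial_XD(q)\,\eta\big).\tag{6}$$
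We shall use the inequality $d(e^X,e^Y)\le|X-Y|$, which holds for every bi-invariant metric.

### The convergence proof

We begin with the discrete principle of least action [15].

**Lemma 3.1.** Replace $S_\phi$ in (5) by a smooth function $\Phi$. For all $q,q'\in G$ and $j\ge1$ there is a $P_1$ such that $q_j=q'$ and $|P_i|\le\operatorname{diam}(G)/h$ for $i\le j$.

*Proof.* Minimize $\sum_{i=1}^jd(q_{i-1},q_i)^2/(2h)-h\sum_{i=1}^{j-1}\Phi(q_i)$ with the end points fixed. Write $q_i=e^{hP_i}q_{i-1}$ with $h|P_i|=d(q_{i-1},q_i)$. If an interior point $q_i$ is moved to $e^{tX}q_i$, its distances to its neighbours are at most $|hP_i+tX|$ and $|hP_{i+1}-tX|$. Minimality gives $t\langle P_i-P_{i+1}-h\nabla\Phi(q_i),X\rangle+O(t^2)\ge0$ for all $t$ and $X$, and hence the recursion (5). □

**Theorem 3.1.** HMC with pseudofermions satisfies the WDC.

*Proof.* We regard the trajectory as a function of $(q,\phi,P_1)$. It then does not involve the force at $q$, and makes sense for $q\in Z$ too.

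Fix $q^\circ\in G$ and first take $\phi=0$, so that the action is $V$. Each map $P_1\mapsto q_j$ is analytic, and it is onto by Lemma 3.1. Hence the $P_1$ for which some $q_j$ with $1\le j\le L$ lies in $Z$ form a null set. The image of this set under $P_1\mapsto q_L$ is null, and so is the set of critical values by Sard's theorem. Choose a compact set $E$ with $|E|\ge\frac34$ that avoids both.

Each point of $E$ is the end of a trajectory that avoids $Z$, has momenta below $\Lambda$, and has $\partial q_L/\partial P_1$ invertible. Apply the inverse function theorem with parameters $(q,\phi)$, and cover $E$ by finitely many of the resulting neighbourhoods. We obtain a neighbourhood $U$ of $q^\circ$ and an $\epsilon>0$ such that, for $q\in U$, $|\phi|\le\epsilon$ and every Borel set $A$,
$$\operatorname{Leb}\Big\{P_1:\ q_L\in A,\ \ \max_j|P_j|\le\min(C,\Lambda),\ \ H'\le C\Big\}\ge c\,|A\cap E|.\tag{7}$$

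Now let $q\in U\setminus Z$, and consider the event that $\eta=D(q)^\dagger\xi$ with $|\xi|\le\epsilon'$. The real Jacobian of $\xi\mapsto\eta$ is $\Delta(q)$, so this event has probability at least $c\Delta(q)$. On it $|\phi|\le\epsilon$ if $\epsilon'$ is small, and the fermion force in (6) is $-2\operatorname{Re}(\xi^\dagger\partial_XD\,\eta)$, which is bounded.

Given such an $\eta$, therefore, $P_1$ is a unit Gaussian with bounded mean, and its density is bounded below on the set in (7). The trajectories in that set are accepted with probability at least $e^{-C}$. This proves (2) on $U\setminus Z$, and finitely many such $U$ cover $G$. □

**Theorem 3.2.** For every $q\notin Z$ we have $\|\mathcal P^n(q,\cdot)-\bar\mu\|\to0$.

*Proof.* Fix $q$ and $\omega$. Then $\nabla S_\phi=\nabla V+sR/\Delta^2$ for a polynomial $R$. Polynomials extend holomorphically to the complexification of $G$, so we may take $(P_1,s)$ complex. Put
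$$\Omega_1=\mathfrak g_{\mathbb C}\times\mathbb C,\qquad\Omega_{j+1}=\{(P_1,s)\in\Omega_j:\ \Delta(q_j)\ne0\}.\tag{8}$$
The point $q_j$ is holomorphic on $\Omega_j$. Removing a proper analytic subset from a connected open set leaves it connected, so every non-empty $\Omega_j$ is connected.

The previous proof provides a point of $\Omega_{L+1}$ with $s=0$ and $\det\partial q_L/\partial P_1\ne0$. This determinant is therefore non-zero at almost every real $(P_1,s)$. Since $(P_1,s)$ has a density, the proposal is absolutely continuous. Thus $\mathcal P^n(q,\cdot)$ is absolutely continuous apart from an atom of mass $(1-a(q))^n$. We have $a(q)>0$ by (2), so Theorem 2.1(a) applies. □

## 4. The Sticky Zero Condition (SZC) for HMC

### Non-degenerate zeros

In this section $\delta$ is real, as it is for any $\gamma_5$-Hermitian operator. In terms of the adjugate matrix, (6) becomes
$$\nabla S_\phi(q)=\nabla V(q)-\frac{2w(q,\eta)}{\delta(q)},\qquad\langle w(q,\eta),X\rangle\equiv\operatorname{Re}\big(\eta^\dagger\operatorname{adj}D\ \partial_XD\,\eta\big).\tag{9}$$

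Let $q_*\in Z$ have $\nabla\delta(q_*)\ne0$. Since $\partial_X\delta=\operatorname{tr}(\operatorname{adj}D\,\partial_XD)$, the adjugate is non-zero there. It thus has rank one, and we write $\operatorname{adj}D(q_*)=vu^\dagger$ with $|v|=1$. Define a real-linear map $W:\mathbb C^N\to\mathfrak g$ by $\langle W\zeta,X\rangle=\operatorname{Re}(u^\dagger\partial_XD(q_*)\,\zeta)$. Then
$$w(q_*,\eta)=W\big((\eta^\dagger v)\eta\big),\qquad Wv=\nabla\delta(q_*),\qquad W(iv)=0.\tag{10}$$
Recall that an element of $\mathfrak g$ is *regular* if its centralizer is a Cartan subalgebra.

**Definition 4.1.** The zero $q_*$ is *non-degenerate* if $\nabla\delta(q_*)\ne0$, the range of $W$ contains a regular element, and $W$ has rank at least five.

**Theorem 4.1.** At a non-degenerate zero HMC satisfies the SZC for some $\gamma>0$, whatever the values of $h$ and $L$.

The proof needs two lemmas. The first shows that a large momentum confines the trajectory to a coset of a maximal torus. The second shows that the leapfrog points on this coset rarely come close to $Z$.

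### Trajectories with large momentum

**Lemma 4.1.** Let $B\in\mathfrak g$ be regular with centralizer $\mathfrak t$, and let $\Pi$ be the orthogonal projection onto $\mathfrak t$. If $|[B,A]|\ge K|A|$ for all $A\perp\mathfrak t$, then
$$d\big(e^{B+Y},e^{B+\Pi Y}\big)\le C(1+|Y|)^2/K\qquad(Y\in\mathfrak g).$$

*Proof.* Choose $A\perp\mathfrak t$ with $[B,A]=Y-\Pi Y$, so that $|A|\le|Y|/K$. Then
$$\operatorname{Ad}_{e^A}(B+Y)=B-\int_0^1\operatorname{Ad}_{e^{tA}}(Y-\Pi Y)\,dt+\operatorname{Ad}_{e^A}Y=B+\Pi Y+O(|A||Y|).$$
Exponentiate, and note that conjugation by $e^A$ moves a point of $G$ by at most $2|A|$. □

Given $q\in G$, a Cartan subalgebra $\mathfrak t$ with torus $T$, and $\phi=\sqrt s\,\chi$, we define the *torus trajectory* from $z_0=0$ and $z_1\in\mathfrak t$ by
$$x_j=e^{z_j}q,\qquad z_{j+1}=2z_j-z_{j-1}-h^2\,\Pi\nabla S_\phi(x_j).\tag{11}$$
The points $x_j$ depend on $z_1$ only through $e^{z_1}\in T$.

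**Lemma 4.2.** There is an exponent $M_0$ such that the following holds for small $\epsilon$, uniformly in $q$, $\mathfrak t$ and $|\chi|\le\max_G\|D\|$. If $|\Pi\nabla\delta(q)|\ge\epsilon$, then the set of $(e^{z_1},s)\in T\times[0,1/\epsilon]$ for which $\Delta(x_j)<\epsilon^{M_0}$ for some $1\le j\le L$ has measure at most $C\epsilon$.

*Proof.* Fix $j$ and put $f_i(z_1,s)=\Delta(x_i)$.

*Step 1: $f_j$ never vanishes to infinite order.* We prove this whenever $\Pi\nabla\delta(q)\ne0$, for the more general recursion in which arbitrary constants $b_i\in\mathfrak t$ are added to the successive equations for $z_{i+1}$.

The function $z\mapsto\Delta(e^zq)$ is not identically zero on $\mathfrak t$. For $s=0$ the recursion has no singularities and $z_i-iz_1$ is bounded, so $z_1\mapsto z_i$ is onto by Brouwer's theorem. Each $f_i(\cdot,0)$ is thus a non-zero analytic function, and there is a $z_1$ at which none of $f_1,\dots,f_j$ vanishes. Continue to complex $(z_1,s)$ as in (8). The domain $\Omega_j$ is connected and $f_j$ is not identically zero on it, so the Taylor series of $f_j$ vanishes nowhere in $\Omega_j$.

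*Step 2: a uniform bound.* Fix a maximal torus $T_0$. Write $T=kT_0k^{-1}$ and $x_i=kt_ik^{-1}q$ with $t_i\in T_0$, and use on $\mathfrak t$ orthonormal coordinates transported by $k$. Since $\mathfrak t$ is abelian, differentiating $F(e^zq)$ along $X\in\mathfrak t$ gives $(\partial_XF)(e^zq)$. By induction on (11), every partial derivative in $(z_1,s)$ therefore has the form
$$\partial^\beta f_j=\frac{J_\beta(q,k,\chi,s,t_1,\dots,t_j)}{\big(\Delta(x_1)\cdots\Delta(x_{j-1})\big)^{n_\beta}}.\tag{12}$$
Here $J_\beta$ is a polynomial on the real algebraic set $\mathcal X=G\times G\times\mathbb C^N\times\mathbb R\times T_0^j$. It does not depend on the $b_i$, which disappear on differentiation.

Every point of $\mathcal X$ with $x_1,\dots,x_{j-1}\notin Z$ is a trajectory for suitable $z_1$ and $b_i$. By Step 1, the polynomial
$$\Gamma\equiv|\Pi\nabla\delta(q)|^2\,\Delta(x_1)\cdots\Delta(x_{j-1})$$
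vanishes wherever all the $J_\beta$ do. By Hilbert's basis theorem there is an $m\ge1$ such that the $J_\beta$ with $|\beta|\le m$ already have the same common zeros.

The Łojasiewicz inequality [16, Proposition 2.6.2 and Theorem 2.6.6] states that if a polynomial $\Gamma$ on a real algebraic set vanishes at the zeros of a polynomial $J$, then $|\Gamma(x)|^{m'}\le C(1+|x|)^{m''}|J(x)|$ for some $m',m''$. We apply it to $J=\sum_{|\beta|\le m}J_\beta^2$. There is thus an $M$ such that, for small $\epsilon$,
$$\max_{|\beta|\le m}|\partial^\beta f_j|\ge\epsilon^M\quad\text{on}\quad\mathcal E\equiv\{|z_1|\le C,\ 0\le s\le1/\epsilon,\ f_1,\dots,f_{j-1}\ge\epsilon\}.$$
The ball $|z_1|\le C$ is taken large enough to cover $T$. By (12) we may increase $M$ so that all derivatives of $f_1,\dots,f_j$ up to order $m+1$ are bounded by $\epsilon^{-M}$ wherever $f_1,\dots,f_{j-1}\ge\epsilon/2$ and $|s|\le2/\epsilon$.

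*Step 3: the measure.* Put $\tau_l=\epsilon^{A/3^l}$ with $A=3^m(M+3)$. At a point of $\mathcal E$ where $f_j<\tau_0$, let $l+1$ be the least order at which some derivative of $f_j$ exceeds $\tau_{l+1}$ in modulus. Then $0\le l<m$. For some derivative $g$ of order $l$ and some coordinate $y$ we have
$$|g|\le\tau_l,\qquad|\partial_yg|>\tau_l^{1/3}.$$

Cut the lines parallel to the $y$ axis into intervals of length $\frac12\epsilon^{M+1}\tau_l^{1/3}$. On an interval containing such a point, the derivative bounds keep $f_1,\dots,f_{j-1}\ge\epsilon/2$ and $|\partial_yg|\ge\frac12\tau_l^{1/3}$. The part of the interval where $|g|\le\tau_l$ thus has length at most $4\tau_l^{2/3}$. This is a fraction at most $8\epsilon^{-M-1}\tau_m=8\epsilon^2$ of the whole. Summing over the finitely many choices of $g$ and $y$, the set $\mathcal E\cap\{f_j<\epsilon^A\}$ has measure at most $C\epsilon$.

Take the same $A$ for all $j\le L$, apply this bound at step $j$ with $\epsilon^{A^{j-1}}$ in place of $\epsilon$, and sum over $j$. The lemma follows with $M_0=A^L$. □

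*Proof of Theorem 4.1.* Let $\operatorname{disc}B$ be the determinant of $\operatorname{ad}B$ on the orthogonal complement of a Cartan subalgebra containing $B$. It is a homogeneous polynomial, non-zero exactly when $B$ is regular. Put
$$Q_q(\eta)\equiv\operatorname{disc}w(q,\eta)\cdot\langle w(q,\eta),\nabla\delta(q)\rangle.$$
By (10), the range of $W$ is $W(\mathbb Rv+v^\perp)$, and $w(q_*,tv+\eta_\perp)=tW(tv+\eta_\perp)$ for real $t$ and $\eta_\perp\in v^\perp$. Hence the first factor of $Q_{q_*}$ is a non-zero polynomial. So is the second, as $\eta=v$ shows.

The Carbery–Wright inequality [17] states that $\Pr(|Q|\le\epsilon\|Q\|_{L^2})\le C_k\epsilon^{1/k}$ for a polynomial $Q$ of degree $k$ in a Gaussian vector. By homogeneity, $\Pr(|Q_q(\omega)|\le\epsilon)\Pr(s\le1)\le\Pr(|Q_q(\eta)|\le\epsilon)$. Thus $\Pr(|Q_q(\omega)|\le\epsilon)\le C\epsilon^c$, uniformly for $q$ near $q_*$.

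When $|Q_q(\omega)|>\epsilon$, let $\mathfrak t$ be the centralizer of $w(q,\omega)$. Since $w(q,\omega)$ is bounded, each of $|w(q,\omega)|$, $|\Pi\nabla\delta(q)|$ and the singular values of $\operatorname{ad}w(q,\omega)$ on $\mathfrak t^\perp$ is then at least $c\epsilon$.

Start the torus trajectory from $z_1=h\Pi P_1$, with $\chi=D(q)\omega$. Given $\omega$, the pair $(e^{z_1},s)$ has a uniformly bounded density, because $\Pi p$ is a standard Gaussian independent of $s$. By Lemma 4.2, outside an event of probability $C\epsilon^c$ we have
$$|Q_q(\omega)|>\epsilon,\qquad\epsilon\le s\le1/\epsilon,\qquad|p|\le1/\epsilon,\qquad\min_{1\le j\le L}\Delta(x_j)\ge(c\epsilon)^{M_0}.\tag{13}$$

Write $\delta=\delta(q)$ and take $\epsilon=|\delta|^{\gamma_0}$. Put $B=hw(q,\eta)/\delta\in\mathfrak t$, so that $P_1=B+p-\frac h2\nabla V(q)$. We claim that on the event (13), for small $\gamma_0$,
$$|P_j-B|\le\epsilon^{-O(1)},\qquad|h\Pi P_j-(z_j-z_{j-1})|+d(q_j,x_j)\le|\delta|\,\epsilon^{-O(1)},$$
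where the exponents do not depend on $\gamma_0$.

The two bounds on $P_1$ are clear. Given those on $P_j$ and $q_{j-1}$, Lemma 4.1 with $K=c\epsilon^2/|\delta|$ places $q_j$ within $|\delta|\epsilon^{-O(1)}$ of $e^{h\Pi P_j}q_{j-1}$, and hence of $x_j$. For small $\gamma_0$ we then have $\Delta\ge\frac12(c\epsilon)^{M_0}$ on a shortest geodesic from $q_j$ to $x_j$. On it $\nabla S_\phi$ and its derivative are at most $\epsilon^{-O(1)}$. Comparing (5) with (11) gives both bounds on $P_{j+1}$, which completes the induction.

It follows that $|p'|\ge c\epsilon^2/|\delta|-\epsilon^{-O(1)}$, whereas $H\le\epsilon^{-O(1)}$. For small $\gamma_0$ and $|\delta|$ this gives $H'-H\ge1/|\delta|$. Hence $a(q)\le C|\delta|^{c\gamma_0}+e^{-1/|\delta|}$. □

### Explicit exponents

**Theorem 4.2.** At a non-degenerate zero the SZC holds with $\gamma=2$ if $\Lambda<\infty$, and with $\gamma=1$ if $L=1$.

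*Proof.* We first show that for $q$ near $q_*$ and $K\ge1$,
$$\Pr\big(|\nabla S_\phi(q)|\le K\ \big|\ s\big)\le CK^2\delta(q)^2(1+1/s)^2.\tag{14}$$
For $z\in Z$ near $q_*$ define $v$ and $W$ at $z$, and write $\eta=\zeta v+\eta_\perp$. By (10), $w(z,\eta)=W(|\zeta|^2v+\bar\zeta\eta_\perp)$. By the rank condition and continuity, $W$ restricted to $v^\perp$ has three singular values bounded below. Conditioning on $\zeta$ gives
$$\Pr\big(|w(z,\eta)|\le t\big)\le C\int_{\mathbb C}\min\big(1,t^3/|\zeta|^3\big)\,d^2\zeta\le Ct^2.$$
By homogeneity the same bound holds for $w(z,\omega)$. Now choose $z$ with $d(q,z)\le C|\delta(q)|$. By (9), the event in (14) implies $|w(z,\omega)|\le C|\delta(q)|(1+K/s)$, which proves (14).

If $\Lambda<\infty$, acceptance requires $|\nabla S_\phi(q)|\le2(\Lambda+|p|)/h$. The rank condition forces $N\ge3$, so $s^{-2}$ has finite mean, and (14) gives $a(q)\le C\delta(q)^2$.

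Now let $L=1$. Fix $\eta$ and put $K=\frac h2|\nabla S_\phi(q)|$. We claim that
$$\operatorname{Leb}\{p:\ H,H'\le R\}\le C(1+R)^C/(1+K).\tag{15}$$
Put $r_0=\sqrt{2R}$. The claim is trivial unless $K>4r_0+1$. In that case $P_1$ lies in a ball of radius $r_0$ whose centre has norm $K$. Write $P_1=rX$ with $|X|=1$, and put $g(r)=S_\phi(e^{hrX}q)$. Since $\langle p',X\rangle=r-g'(r)/2$, the condition $H'\le R$ gives $0\le g\le R$ and $g'\ge2(K-2r_0)\ge K$.

For each $y$, the function $(g(r)-y)\Delta(e^{hrX}q)$ is a sum of boundedly many exponentials in $r$ with bounded frequencies. It therefore solves a monic linear differential equation of bounded order with bounded coefficients. By de la Vallée Poussin's theorem [18], a non-zero real solution of such an equation has a bounded number of zeros in any unit interval. Changing variables from $r$ to $g$, the admissible $r$ thus have measure at most $C(1+r_0)R/K$. The admissible $X$ fill a solid angle at most $C(r_0/K)^{\dim G-1}$, and $r\le2K$, so (15) follows.

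Given $\eta$, the acceptance probability is at most
$$Ce^{S_\phi(q)}\int_{S_\phi(q)}^\infty e^{-R}\operatorname{Leb}\{p:\ H,H'\le R\}\,dR\le\frac{C(1+s)^C}{1+K}.$$
By (14) the mean of $1/(1+K)$ given $s$ is at most $C|\delta(q)|(1+1/s)$. Hence $a(q)\le C|\delta(q)|$. □

For capped HMC the bounds (2) and (4) match, and Theorems 2.1 and 2.2 give the following.

**Corollary 4.1.** Let $\Lambda<\infty$, and let $U$ be a small neighbourhood of a non-degenerate zero. Then $c\Delta\le a\le C\Delta$ on $U\setminus Z$. An observable $f\in L^2(\bar\mu)$ that is bounded outside $U$ has $\sup_nn\operatorname{Var}\hat f_n<\infty$ if and only if its quenched variance is finite. If (1) holds with $\lambda=1$, the convergence from any $\rho\le M\bar\mu$ that vanishes on $U$ is of order exactly $n^{-3/2}$.

## 5. Wilson fermions

Consider a four-dimensional lattice with all extents at least two, and let $G$ be the product of one copy of SU(3) for each link. The quark fields are periodic in space, and periodic or antiperiodic over the time extent $N_t$. The Wilson operator is
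$$(D\psi)(x)=\psi(x)-\kappa\sum_{\nu=1}^4\Big[(1-\gamma_\nu)U_\nu(x)\psi(x+\hat\nu)+(1+\gamma_\nu)U_\nu(x-\hat\nu)^\dagger\psi(x-\hat\nu)\Big].$$
Its determinant is real because $\gamma_5D\gamma_5=D^\dagger$.

**Theorem 5.1.** For any polynomial gauge action, any $h>0$ and any $L\ge1$, two-flavour HMC has the following properties.

(i) For every $\kappa>0$ it converges from every $q\notin Z$. From $\rho\le M\bar\mu$ the error is $O(n^{-b})$ for every $b<17/16$. The stationary chain obeys the central limit theorem for every observable of finite quenched variance. For $\kappa<1/8$ the convergence is geometric.

(ii) For all $\kappa>1/8$ outside a finite set, which depends only on the lattice and the boundary conditions, $D$ has a non-degenerate zero. For these $\kappa$ the convergence is not geometric: there is a finite $b$ such that $\sup_nn^b\|\mathcal P^n(q,\cdot)-\bar\mu\|=\infty$ for almost every $q$. One may take any $b>3$ if $L=1$, and any $b>3/2$ if $\Lambda<\infty$.

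(iii) For the $\kappa$ in (ii) the condensate $f=\operatorname{tr}D^{-1}$ has finite variance under $\bar\mu$, but for large $n$
$$\operatorname{Var}\hat f_n\ge\frac{c\log n}n\quad\text{if }L=1,\qquad\qquad\operatorname{Var}\hat f_n\ge\frac c{\sqrt n}\quad\text{if }\Lambda<\infty.$$

The proof occupies the rest of this section.

### 5.1 Small determinants

For constant diagonal links, $D$ is a direct sum of free operators with shifted momenta. These are invertible for generic shifts, so $\delta\not\equiv0$.

We use Euler angles in which a link is $A\,R(\theta')\operatorname{diag}(e^{i\theta},e^{-i\theta},1)\,A'$. Here $R$ is a real rotation of the first two colours, and $A,A'$ are SU(2) matrices acting on the last two, written in their own Euler angles. Haar measure has a bounded density in these eight angles, and each angle enters through a conjugate of $\operatorname{diag}(e^{i\theta},e^{-i\theta},1)$.

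As a function of one angle, $D=D_0+e^{i\theta}D_++e^{-i\theta}D_-$ with $\operatorname{rank}D_\pm\le4$, since $1\pm\gamma_\nu$ has rank two. Up to a phase, $\delta$ is therefore a polynomial of degree at most eight in each $e^{i\theta}$. For $\lambda<1/8$, Hölder's inequality bounds $\int_0^{2\pi}\prod_l|e^{i\theta}-r_l|^{-\lambda}d\theta$ uniformly over all choices of at most eight roots $r_l$. Integrating $|\delta|^{-\lambda}$ over one angle thus replaces $\delta$ by its leading coefficient, at the cost of a constant. By induction $\int|\delta|^{-\lambda}dq<\infty$.

Hence (1) holds for every $\lambda<1/8$, and Theorems 2.1, 3.1 and 3.2 give the first three claims of (i).

The hopping term in each direction is twice a unitary operator, so $Z$ is empty for $\kappa<1/8$. Then (2) gives any two of the measures $\mathcal P(q,\cdot)$ a common part of mass at least $c$, so $\mathcal P$ is a contraction in total variation. This completes (i).

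### 5.2 An explicit zero mode

Exact zero modes at isolated values of $\kappa$ were found in [19]. We need a family that covers all $\kappa>1/8$. Define $\alpha\in(0,\pi/2)$ by $\cos\alpha=1/(8\kappa)$, and put $\sigma=1-\cos\alpha$.

Let $e_0,e_1,e_2$ be the colour basis, with matrix units $E_{ab}$. For $j=1,2$ put
$$X_{2j-1}=E_{j0}+E_{0j},\qquad X_{2j}=i(E_{j0}-E_{0j}),\qquad c_j=\tfrac12(\gamma_{2j-1}+i\gamma_{2j}).$$
The $c_j$ are fermionic annihilation operators on spinor space. Let $\Omega$ be their unit vacuum vector, and put $n_j=c_j^\dagger c_j$. Let $\vartheta=0$ for periodic and $\vartheta=\pi/N_t$ for antiperiodic boundary conditions. We take $q_*$ to be the constant field
$$U_\nu=e^{i\alpha X_\nu}\quad(\nu\le3),\qquad U_4=e^{-i\vartheta}e^{i\alpha X_4}\operatorname{diag}(1,e^{3i\vartheta},1).\tag{16}$$

The operator $D(q_*)$ is block diagonal in momentum space. We have $e^{i\alpha X_\nu}=1-\sigma X_\nu^2+i\sin\alpha\,X_\nu$ and $\sum_\nu X_\nu^2=\operatorname{diag}(4,2,2)$. At momentum $k_*=(0,0,0,\vartheta)$ the block, written as a matrix in colour, is therefore
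$$2\kappa\begin{pmatrix}0&2i\sin\alpha\,c_1^\dagger&2i\sin\alpha\,c_2^\dagger\\2i\sin\alpha\,c_1&r+it\gamma_4&0\\2i\sin\alpha\,c_2&0&-2\sigma\end{pmatrix},\qquad r=1-\cos3\vartheta-2\sigma,\quad t=\sin3\vartheta.$$
Hence the normalized plane wave $\psi(x)\propto e^{i\vartheta x_4}\,\Omega\otimes e_0$ satisfies $D\psi=D^\dagger\psi=0$.

We now show that $\psi$ spans the kernel for all but finitely many $\alpha$. Except for at most one $\alpha$ we have $r^2+t^2\ne0$, and the Schur complement on the colour $e_0$ is a non-zero multiple of
$$n_1\,\frac{r+it\gamma_4}{r^2+t^2}-\frac{n_2}{2\sigma}.$$
On the subspace $n_1=0$ its kernel is $\mathbb C\Omega$. On $n_1=1$ its determinant is $(2\sigma-r)/\big(2\sigma(r^2+t^2)\big)$, which vanishes for at most one $\alpha$.

At any other lattice momentum $k$, the determinant of the block of $D/(2\kappa)$ is a trigonometric polynomial in $\alpha$. At $\alpha=0$ this block is a direct sum of free massless Wilson operators, with momenta $k-k_*$ and $k-k_*+(0,0,0,3\vartheta)$. Neither momentum is zero modulo $2\pi$, so the block is invertible there. It is thus invertible for all but finitely many $\alpha$.

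### 5.3 Non-degeneracy and the condensate

Outside this finite set, $\operatorname{adj}D(q_*)$ is a non-zero multiple of $\psi\psi^\dagger$. If $\alpha$ is varied in (16) at fixed $\kappa$, then $\psi^\dagger D\psi=1-8\kappa\cos\alpha$ has a non-zero derivative. Hence $\nabla\delta(q_*)\ne0$.

Fix a link $(x,\nu)$, and let $\zeta$ be supported at $x+\hat\nu$ with the value $\Omega\otimes U_\nu^\dagger y$, where $y\in\mathbb C^3$. We have $\Omega^\dagger(1-\gamma_\nu)\Omega=1$. After absorbing a non-zero complex constant into $y$, we find for $X\in\mathfrak{su}(3)$ on this link
$$\langle W\zeta,X\rangle=\operatorname{Re}(e_0^\dagger Xy).$$
This functional vanishes only for $y\in\mathbb Re_0$, so $W$ has rank at least five.

For $y=e_1$ the component of $W\zeta$ on this link is proportional to $E_{01}-E_{10}$, whose eigenvalues $i,-i,0$ are distinct. The discriminant of each link component of $W\zeta$ is therefore a non-zero polynomial in $\zeta\in\mathbb C^N$, and so is their product. Thus $q_*$ is non-degenerate, and (ii) follows from Theorems 4.1, 4.2 and 2.2(a).

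Finally, $f\delta=\operatorname{tr}\operatorname{adj}D$ is bounded, so $f\in L^2(\bar\mu)$. It is non-zero at $q_*$, so $|f-\bar\mu(f)|\ge c/|\delta|$ nearby. Using $\delta$ as a coordinate, Theorem 2.2(b) gives
$$n\operatorname{Var}\hat f_n\ge c\int_0^c\frac{dt}{t^\gamma+1/n}-C.$$
The right side grows as $\log n$ for $\gamma=1$ and as $\sqrt n$ for $\gamma=2$, which proves (iii). □

## 6. Zero modes and Regulated HMC

In [2] an additional Radial Metropolis step deals with a non-compact manifold. An additional step also deals with zero modes. We combine the twisted-mass regulator, used with reweighting in [9], with the observation in [1] that the guidance and acceptance Hamiltonians may differ.

**Definition 6.1.** Fix $m>0$. The *Regulated HMC step* $\tilde{\mathcal P}$ is ordinary HMC in which all forces are computed from $\tilde S_\phi=V+\phi^\dagger(DD^\dagger+m^2)^{-1}\phi$. The pseudofermion heatbath and the Metropolis test still use $S_\phi$.

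The leapfrog map remains reversible and volume preserving, so $\tilde{\mathcal P}$ preserves $\bar\mu$ without reweighting.

**Theorem 6.1.** In the setting of section 2, for every $h$, $L$ and $m$, there is a $c>0$ such that $\tilde{\mathcal P}(q,\cdot)\ge c\bar\mu$ for all $q\notin Z$. Hence a chain that inserts this step after every fixed number of HMC steps converges geometrically, uniformly in the starting configuration.

*Proof.* For $|\eta|\le1$ the first two derivatives of $\tilde S_\phi$ are uniformly bounded. By Lemma 3.1, the map $p\mapsto q_L$ takes a fixed ball onto $G$. On this ball its Jacobian and $p'$ are bounded. By the area formula,
$$\tilde{\mathcal P}(q,A)\ge c\int_Adq'\int_{|\eta|\le1}e^{-|F\eta|^2}d\eta,\qquad F\equiv D(q')^{-1}D(q).$$
Restricting $\eta$ to the ellipsoid $\eta^\dagger(1+F^\dagger F)\eta\le1$, the inner integral is at least
$$\frac c{\det(1+F^\dagger F)}=\frac{c\,\Delta(q')}{\det\big(D(q')D(q')^\dagger+D(q)D(q)^\dagger\big)}\ge c\,\Delta(q').$$
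This is Doeblin's condition. Each regulated step thus contracts the total variation distance by a factor $1-c$, and the other steps do not increase it. □

## References

[1] S. Duane, A.D. Kennedy, B.J. Pendleton and D. Roweth, *Hybrid Monte Carlo*, *Phys. Lett. B* **195** (1987) 216.

[2] A.D. Kennedy and X. Yu, *On the geometric convergence of HMC on Riemannian manifolds*, *PoS* **LATTICE2024** (2025) 064.

[3] M. Lüscher, *Ergodicity of the SMD algorithm in lattice QCD*, notes, June 2017.

[4] A. Durmus, É. Moulines and E. Saksman, *Irreducibility and geometric ergodicity of Hamiltonian Monte Carlo*, *Ann. Statist.* **48** (2020) 3545.

[5] S. Livingstone, M. Betancourt, S. Byrne and M. Girolami, *On the geometric ergodicity of Hamiltonian Monte Carlo*, *Bernoulli* **25** (2019) 3109 [1601.08057].

[6] J. Ostmeyer, *Exponential speed up in Monte Carlo sampling through Radial Updates*, 2411.18218.

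[7] B. Joó et al., *Instability in the molecular dynamics step of a hybrid Monte Carlo algorithm in dynamical fermion lattice QCD simulations*, *Phys. Rev. D* **62** (2000) 114501.

[8] L. Del Debbio, L. Giusti, M. Lüscher, R. Petronzio and N. Tantalo, *Stability of lattice QCD simulations and the thermodynamic limit*, *JHEP* **02** (2006) 011 [hep-lat/0512021].

[9] M. Lüscher and F. Palombi, *Fluctuations and reweighting of the quark determinant on large lattices*, 0810.0946.

[10] F.L. Temmen et al., *Fully ergodic simulations using radial updates*, 2504.01575.

[11] C. Andrieu, A. Lee, S. Power and A.Q. Wang, *Weak Poincaré inequalities for Markov chains: theory and applications*, 2312.11689.

[12] G.O. Roberts and R.L. Tweedie, *Geometric convergence and central limit theorems for multidimensional Hastings and Metropolis algorithms*, *Biometrika* **83** (1996) 95.

[13] G.O. Roberts and J.S. Rosenthal, *General state space Markov chains and MCMC algorithms*, *Probab. Surv.* **1** (2004) 20 [math/0404033].

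[14] C. Kipnis and S.R.S. Varadhan, *Central limit theorem for additive functionals of reversible Markov processes and applications to simple exclusions*, *Commun. Math. Phys.* **104** (1986) 1.

[15] J. Moser and A.P. Veselov, *Discrete versions of some classical integrable systems and factorization of matrix polynomials*, *Commun. Math. Phys.* **139** (1991) 217.

[16] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer (1998).

[17] A. Carbery and J. Wright, *Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$*, *Math. Res. Lett.* **8** (2001) 233.

[18] W.A. Coppel, *Disconjugacy*, Lecture Notes in Mathematics **220**, Springer (1971).

[19] F. Berruto, R. Narayanan and H. Neuberger, *Exact local fermionic zero modes*, *Phys. Lett. B* **489** (2000) 243 [hep-lat/0006030].
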